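# A Sharp r/n Law for Low-Order Watermark Detectors and H₂ Model Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract**—A physical watermark detector checks the sensor data against a model of the plant, and for a large plant this model must have low order. This paper determines what is lost in the worst case. We consider a stable linear time-invariant plant of order $n$, i.i.d. Gaussian watermarks under an LQG budget, and the detection index of Liu, Yan, Mo and Johansson, extended to reduced models. The best stable linear model of order $r$, $2\le r\le n$, retains at least the fraction $(r-O(\log^3 r))/n$ of the optimal index, with an absolute constant. The term $r/n$ cannot be improved for any prescribed set of eigenvalues, and the correction $\log^3 r$ has the right order in the worst case over $n$. The guarantee follows from a general theorem on $H_2$ model reduction. For every square-summable system with $q$ inputs or $q$ outputs, the best model of order $r$ captures at least $(r-O(q\log^3(2+r/q)))/n$ times the energy captured by the best model of order $n\ge r$. For multivariable systems, the worst-case fraction is asymptotic to $r/n$, uniformly in $n$, if and only if $r/q\to\infty$.

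## I. Introduction

Cyber-physical systems act on sensor data that travel over networks. An adversary who records these data can play them back while tampering with the plant. Physical watermarking counters this attack: the operator adds a secret random input and checks that its effect appears in the measurements. The check needs a model of the plant running in real time. When the plant has many states, the model has to be smaller than the plant, and one would like to know what this costs.

For matrices the answer is classical. By the singular value decomposition, a matrix of rank $n$ has an approximation of rank $r$ that carries at least the fraction $r/n$ of its energy. A dynamical system has no such decomposition. Its modes need not be orthogonal and may cancel almost exactly, and a delay line stops transmitting when one of its states is deleted. We show that the fraction $r/n$ is nevertheless the correct asymptotic answer.

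### A. Previous Work

Watermarking against replay was introduced in [3] and developed in [4]–[6]. Liu *et al.* [1] learn the optimal watermark and detector of an unknown plant on-line, and convergence rates were added in [2]. For high-dimensional plants, [1] proposes a low-order virtual system and supports it by a simulation with 5 states in place of 100. It lists the high-dimensional case with limited resources as an open problem. The convergence theorems of [1] and [2] do not cover a model with fewer modes than the plant.

As we shall see, choosing the virtual system is an $H_2$ model reduction problem. Work on this problem has concentrated on optimality conditions and on finding or counting stationary models [7]–[10]. The optimal error is known exactly in the Hankel norm [11], [12], but the resulting bound is uninformative for a delay line, whose Hankel singular values are all equal. Baratchart, Chevillard and Qian [13] give lower bounds on the $H_2$ error.

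The closest positive result known to us is Pekarskii's Bernstein-type inequality for rational functions [14]. Combined with a greedy choice of poles, it yields scalar estimates of order $r/n$ with an unspecified constant factor. In the other direction, the bound $r/n$ for a pure delay is elementary and is related to the pointwise inequalities for exponential sums in [15]. We are not aware of earlier results giving the sharp factor $1$, the second-order term, or the multivariable threshold.

### B. Outline

This paper finds the worst-case trade-off between model order and performance. Its contributions are the following.

1. We prove the $r/n$ law for $H_2$ model reduction of systems with $q$ inputs or $q$ outputs, up to a loss of $O(q\log^3(2+r/q))$ states. We also prove that the captured energy is approximately concave in the order.
2. We show that a loss of order $\log^3 r$ occurs for scalar systems, and that a constant factor can be lost whenever $r/q$ stays bounded.
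3. We deduce a sharp worst-case law for the detection index of linear time-invariant watermark detectors. It does not depend on the numbers of sensors and actuators, the stability margin, or the separation of the eigenvalues.

Section II describes the plant and the attack. Section III reduces the detector design to model reduction. Section IV states the results and proves the law, Section V gives an example, and Section VI concludes. The extremal systems are constructed in the appendices.

### Notations

$\|\cdot\|_F$ is the Frobenius or Hilbert–Schmidt norm, $[X,Y]=XY-YX$, and $P_{\mathcal M}$ is the orthogonal projection onto $\mathcal M$. The unit circle is $\mathbb T$, and $\int_{\mathbb T}$ denotes the mean over it. A matrix is stable if its spectral radius is less than one. The symbols $O(\cdot)$ and $\gtrsim$ hide absolute constants unless a subscript indicates otherwise.

## II. Problem Formulation

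We use the setting of [1]. The plant is
$$
x_{k+1}=Ax_k+B\phi_k+w_k,\qquad y_k=Cx_k+v_k, \tag{1}
$$
with $x_k\in\mathbb R^n$, $y_k\in\mathbb R^m$ and $\phi_k\in\mathbb R^p$. The noises $w_k,v_k$ and the watermark $\phi_k$ are independent zero-mean i.i.d. Gaussian sequences with covariances $Q$, $R>0$ and $U$.

**Assumption 1.** The matrix $A$ is stable and the system is in steady state.

A replay attack substitutes old measurements for $y_k$. As in [1], the replayed data are modeled as having the law of the true data and being independent of the watermark that the detector uses.

Let $H_\tau=CA^\tau B$, and let $\mathscr W>0$ be the covariance of $y_k$ without a watermark. The watermark adds $\mathscr U=\sum_{\tau\ge0}H_\tau UH_\tau^T$ to this covariance. It raises the LQG cost by $\operatorname{tr}(U\mathcal X)$, where $\mathcal X>0$ is determined by the plant and the cost. For a budget $\delta>0$, the design problem of [1] is
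$$
\mathcal J^\star=\max\{\operatorname{tr}(\mathscr U\mathscr W^{-1}):\ U\ge0,\ \operatorname{tr}(U\mathcal X)\le\delta\}. \tag{2}
$$

## III. Physical Watermarking with a Low-Order Model

A *system* is a sequence $G=(G_\tau)_{\tau\ge0}$ of real matrices with $\|G\|^2=\sum_\tau\|G_\tau\|_F^2<\infty$. We identify it with $G(z)=\sum_\tau G_\tau z^\tau$. It has *order at most $r$* if $G_\tau=C'A'^\tau B'$ with real matrices and a stable $A'$ of size at most $r$. Its *eigenvalues* are those of $A'$ in a minimal realization.

A detector of order $r$ drives a virtual system $H'$ of order at most $r$ with the watermark. From the prediction $\hat\gamma_k=\sum_\tau H'_\tau\phi_{k-1-\tau}$ it forms the statistic of [1],
$$
g_k=(y_k-\hat\gamma_k)^T\mathscr W^{-1}(y_k-\hat\gamma_k)-y_k^T(\mathscr W+\mathscr U)^{-1}y_k .
$$
Put $G=\mathscr W^{-1/2}HU^{1/2}$ and $G'=\mathscr W^{-1/2}H'U^{1/2}$. Without an attack, the prediction lowers the mean of $g_k$ by
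$$
\mathcal J(U,H')=\|G\|^2-\|G-G'\|^2. \tag{3}
$$

We call (3) the *detection index*. For $H'=H$ it is the objective in (2). A replay raises the mean of $g_k$ by $2\langle G,G'\rangle$, which equals $2\mathcal J(U,H')$ once the scalar gain of $H'$ is tuned to maximize (3).

Let $\mathcal J_r$ be the supremum of (3) over the feasible $U$ and all $H'$ of order at most $r$. Then $\mathcal J_n=\mathcal J^\star$. For any system $G$, define the energy captured at order $r$ by
$$
E(G,r)=\|G\|^2-\inf\{\|G-F\|^2:\ F\text{ has order at most }r\}.
$$

**Lemma 1.** $\mathcal J_r=\sup\{E(\mathscr W^{-1/2}Hu,r):\ u\in\mathbb R^p,\ u^T\mathcal Xu\le\delta\}$.

*Proof.* We use the rank-one argument of [1], [4]. For fixed $H'$, the index is linear in $U$, and the extreme points of the feasible set have the form $uu^T$. For such a $U$ we may replace $U^{1/2}$ by $u$ in (3). If $u\neq0$, every single-input system $F$ of order at most $r$ equals $\mathscr W^{-1/2}H'u$ for $H'=\mathscr W^{1/2}Fu^T/\|u\|^2$. ∎

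## IV. Main Results

**Theorem 1.** *There is an absolute constant $\kappa$ such that the following holds for every system $G$, of finite order or not, with $q$ inputs or $q$ outputs.*

*(a) For all integers $n\ge r\ge1$,*
$$
E(G,r)\ \ge\ \frac{r-\kappa q\log^3(2+r/q)}{n}\,E(G,n).
$$

*(b) Let $0\le l\le n$ be integers with $n\ge2$, and let $x\in[0,1]$ and $\varepsilon\in(0,1]$. If $r\ge(1-x)l+xn+\kappa q\log^2n\,\log(n/\varepsilon)$, then*
$$
E(G,r)\ge(1-x)E(G,l)+xE(G,n)-\varepsilon\|G\|^2 .
$$

If $G$ has order $n$, then $E(G,n)=\|G\|^2$ and part (a) is the $r/n$ law. The next theorem shows that it is sharp.

**Theorem 2.**

*(a) Take any $n$ numbers in the open unit disk, closed under conjugation with multiplicity. There is a scalar system $G$ of order $n$ with these eigenvalues such that $E(G,r)\le\frac rn\|G\|^2$ for all $r$.*

*(b) There is an absolute constant $\kappa'>0$ such that, for every sufficiently large $r$, some scalar system $G$ of some order $n\in[2r,4r]$ satisfies*
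$$
E(G,r)\le\frac{r-\kappa'\log^3r}{n}\,\|G\|^2 .
$$

*(c) For every $\rho\ge1$ there is $c_\rho>0$ such that, whenever $1\le r\le\rho q$, some system $G$ with $q$ outputs and of some order $n\ge2r$ satisfies $E(G,r)\le(1-c_\rho)\frac rn\|G\|^2$.*

*Proof.* See Appendices A and B. ∎

To summarize, let $\gamma(r,q)$ be the infimum of $nE(G,r)/(r\|G\|^2)$ over all $n\ge r$ and all nonzero systems of order at most $n$ with $q$ outputs. Then $1-\gamma(r,1)$ has exact order $(\log^3r)/r$ as $r\to\infty$. Moreover, $\gamma(r,q)\to1$ if and only if $r/q\to\infty$.

**Theorem 3.** *For every plant (1) satisfying Assumption 1, and all integers $s\ge r\ge1$,*
$$
\mathcal J_r\ge\frac{r-\kappa\log^3(2+r)}{s}\,\mathcal J_s .
$$
*In particular, $\mathcal J_r/\mathcal J^\star\ge(r-\kappa\log^3(2+r))/n$ if $r\le n$ and $\mathcal J^\star>0$.*

*Conversely, every set of eigenvalues as in Theorem 2(a) belongs to a plant with $\mathcal J_r/\mathcal J^\star\le r/n$ for all $r$. For every sufficiently large $r$, some plant of order $n\in[2r,4r]$ has $\mathcal J_r/\mathcal J^\star\le(r-\kappa'\log^3r)/n$.*

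*Proof.* The systems in Lemma 1 have one input. Apply Theorem 1(a) with $q=1$ and take the supremum over $u$. For $m=p=1$, Lemma 1 gives $\mathcal J_r/\mathcal J^\star=E(H,r)/\|H\|^2$, so the converse follows from Theorem 2. ∎

The rest of this section proves Theorem 1. We cut the frequency axis so that the states divide almost without waste, and we repeat the cut in a binary search until the order budget is met. The three logarithms come from the sharpness of the filters, their attenuation, and the depth of the search. From now on, letters such as $A$, $C$, $w$ and $v$ no longer refer to (1).

### A. Model Spaces

Transposition preserves order and norm, so we assume that $G$ has $q$ outputs. Its columns lie in $\mathcal H=\ell^2(\mathbb N_0,\mathbb R^q)$, and operators on $\mathcal H$ act on $G$ column by column. Let $S^*$ be the backward shift, $(S^*y)_\tau=y_{\tau+1}$.

A *model space* is a finite-dimensional subspace of $\mathcal H$ that is invariant under $S^*$. Sums of model spaces are model spaces.

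Let $\mathcal M$ be a model space. In an orthonormal basis, let $A$ represent $S^*|_{\mathcal M}$ and let $C$ represent $y\mapsto y_0$. Then $A$ is stable, $A^TA+C^TC=I$, and $\mathcal Ox=(CA^\tau x)_{\tau\ge0}$ defines an isometry onto $\mathcal M$. Thus a system has order at most $r$ exactly when its columns lie in a model space of dimension at most $r$. Consequently
$$
E(G,r)=\sup_{\dim\mathcal M\le r}\|P_{\mathcal M}G\|^2,
\qquad
|\langle G,F\rangle|\le\sqrt{E(G,r)}\,\|F\| \tag{4}
$$
for every $F$ of order at most $r$.

Take a polar decomposition $A=V(I-C^TC)^{1/2}$ with $V$ orthogonal. Then $\operatorname{rank}(A-V)\le q$. We call the eigenvalues of $V$, with multiplicity, the *nodes* of $\mathcal M$; such unitary perturbations go back to Clark [16]. A node has multiplicity at most $q$. Otherwise its eigenspace would meet $\ker(A-V)$, and $A$ would have an eigenvalue on $\mathbb T$.

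A *filter* is a real scalar rational function $\psi$ without poles in the closed unit disk. The adjoint of multiplication by $\psi$ is $\psi(S^*)$, and it leaves every model space invariant. The next lemma shows that models found in different frequency bands can be merged without extra states.

**Lemma 2.** *Let $\psi_i$ be finitely many filters with $\sum_i|\psi_i|^2\le1$ on $\mathbb T$, let $\mathcal M_i$ be model spaces, and let $\mathcal N=\sum_i\mathcal M_i$. Then*
$$
\sum_i\|P_{\mathcal M_i}\psi_iG\|^2\le\|P_{\mathcal N}G\|^2 .
$$
*In particular, $E(\psi G,r)\le E(G,r)$ if $|\psi|\le1$ on $\mathbb T$.*

*Proof.* Multiplication by $\psi_i$ leaves $\mathcal N^\perp$ invariant. Hence $P_{\mathcal M_i}\psi_iG=P_{\mathcal M_i}\psi_iP_{\mathcal N}G$, whose norm is at most $\|\psi_iP_{\mathcal N}G\|$. Square and sum. ∎

### B. Splitting a Model Space

We use the Hankel-norm approximation theorem [11], [12] in the following form. *If a real block Hankel operator of finite rank has at most $k$ singular values above $\eta$, then some real block Hankel operator of rank at most $k$ lies within $\eta$ of it in operator norm.*

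**Lemma 3.** *Let $\mathcal M$ be a model space, $\psi$ a filter of degree at most $d$, and $\eta>0$. Suppose that $|\psi|>\eta$ at exactly $k$ nodes of $\mathcal M$. Then there is a model space $\mathcal N$ with $\dim\mathcal N\le k+2qd$ and*
$$
\operatorname{dist}(\psi y,\mathcal N)\le\eta\|y\|\qquad\text{for all }y\in\mathcal M .
$$

*Proof.* Write $\psi=u_0/w$, where the polynomials have degree at most $d$ and $w$ has no zero in the closed disk. Put
$$
u(z)=z^du_0(1/z),\qquad g=u/w,\qquad Z(z)=z^dw(1/z)/w(z).
$$
Then $Z$ is a Blaschke product of degree $d$, $|g|=|\psi|$ on $\mathbb T$, and $\psi(z)=Z(z)g(1/z)$. It follows that
$$
Z(S^*)(\psi y)=g(S^*)y. \tag{5}
$$

We next compare $g(A)$ with $g(V)$ by a rank argument familiar from displacement structure [18]. Write $u(a)w(b)-w(a)u(b)=(a-b)\sum_{i,j<d}c_{ij}a^ib^j$. Then
$$
w(A)\,[g(A)-g(V)]\,w(V)=\sum_{i,j<d}c_{ij}A^i(A-V)V^j .
$$
The range of the right side lies in $\sum_{i<d}A^i\operatorname{ran}(A-V)$, so $g(A)-g(V)$ has rank at most $qd$. The normal matrix $g(V)$ has $k$ singular values above $\eta$. Hence $g(A)$ has at most $k+qd$.

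Let $B=(I-AA^T)^{1/2}$ and $\mathcal C=[B,AB,A^2B,\dots]$, so that $\mathcal C\mathcal C^T=I$. The Hankel operator $\Gamma=\mathcal Og(A)\mathcal C$ has the same nonzero singular values as $g(A)$. Choose a real Hankel operator $\Gamma'$ of rank at most $k+qd$ with $\|\Gamma-\Gamma'\|\le\eta$. Its range $\mathcal N_0$ is a model space.

For $y=\mathcal Ox$ we have $g(S^*)y=\Gamma\mathcal C^Tx$ and $\|\mathcal C^Tx\|=\|y\|$. Therefore $\operatorname{dist}(g(S^*)y,\mathcal N_0)\le\eta\|y\|$. Finally, set
$$
\mathcal N=\{y\in\mathcal H:Z(S^*)y\in\mathcal N_0\}=(\mathcal H\ominus Z\mathcal H)\oplus Z\mathcal N_0 .
$$
This is a model space of dimension $qd+\dim\mathcal N_0$. By (5), $\operatorname{dist}(\psi y,\mathcal N)=\operatorname{dist}(g(S^*)y,\mathcal N_0)$. ∎

**Lemma 4.** *There is an absolute constant $c_1\ge1$ with the following property. Let $\mathcal M^0,\mathcal M^1$ be model spaces with $k=\dim\mathcal M^0+\dim\mathcal M^1\ge20q$. Let $0<\eta\le1/2$, and put*
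$$
\omega=c_1q\log(k/q)\log(1/\eta).
$$
*There are filters $\psi_1,\psi_2$ with $|\psi_1|^2+|\psi_2|^2=1$ on $\mathbb T$ and model spaces $\mathcal M_i^j$, equal to zero if $\mathcal M^j=0$, such that for $i=1,2$ and $j=0,1$,*
$$
\dim\mathcal M_1^j+\dim\mathcal M_2^j\le\dim\mathcal M^j+\omega,\qquad
\dim\mathcal M_i^0+\dim\mathcal M_i^1\le\tfrac34k+\omega, \tag{6}
$$
*and for every system $G$ with $q$ outputs,*
$$
\sum_{i=1}^2\|P_{\mathcal M_i^j}\psi_iG\|^2\ge\|P_{\mathcal M^j}G\|^2-3\eta\,E(G,2k+\omega). \tag{7}
$$

*Proof.* **Choice of the cut.** We adapt the smallest-ball separator argument of [19]. Consider the real parts $\xi$ of the $k$ nodes of the two spaces. No value occurs more than $4q$ times.

Let $[c-s,c+s]$ be a shortest closed interval containing at least $k/4$ of these values. Then $s>0$. By minimality, each of $(c-2s,c)$ and $[c,c+2s)$ contains fewer than $k/4$ of them. Thus fewer than $k/2$ nodes have $|\xi-c|<2s$, and at most $3k/4$ have $|\xi-c|>s$.

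Put $\beta=(\log2)/(2\lceil k/q\rceil)$. The set $s<|\xi-c|<2s$ contains $\lceil k/q\rceil$ disjoint bands of the form $te^{-\beta}<|\xi-c|<te^{\beta}$. Fix $t$ so that its band contains at most $q$ nodes.

**The filters.** Following Newman [17], let
$$
\Lambda(x)=\prod_{i=0}^{\lceil\log_2(2/\beta)\rceil}(2^{-i}+x)^{\lceil\log(1/\eta)\rceil}.
$$
For $x\in[\beta/2,1]$, all the ratios $|2^{-i}-x|/(2^{-i}+x)$ are at most $1$, and one is at most $1/3$. Hence $|\Lambda(-x)|\le\eta\Lambda(x)$.

Substitute
$$
x=\frac{(\xi-c)^2-t^2}{(\xi-c)^2+t^2}\in[-1,1].
$$
Then $x\ge\tanh\beta\ge\beta/2$ when $|\xi-c|\ge te^\beta$, and $x\le-\beta/2$ when $|\xi-c|\le te^{-\beta}$. Clearing the common denominator of $\Lambda(-x)$ and $\Lambda(x)$ gives real polynomials $p_1(\xi)$ and $p_2(\xi)$. They have no common real zero, and their degrees are at most some $d=O(\log(k/q)\log(1/\eta))$.

Set $\xi=(z+1/z)/2$. By the Fejér–Riesz theorem, $p_1^2+p_2^2=|w(z)|^2$ on $\mathbb T$ for a real polynomial $w$ of degree at most $2d$ without zeros in the closed disk. The filters $\psi_i=z^dp_i(\xi)/w(z)$ have degree at most $2d$ and satisfy $|\psi_1|^2+|\psi_2|^2=1$. Moreover,
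$$
|\psi_1|\le\eta\ \text{ if }|\xi-c|\ge te^{\beta},\qquad
|\psi_2|\le\eta\ \text{ if }|\xi-c|\le te^{-\beta}.
$$

Obtain $\mathcal M_i^j$ by applying Lemma 3 to $\psi_i$ and each nonzero $\mathcal M^j$. Each filter exceeds $\eta$ in modulus at no more than $3k/4$ nodes, and both do so at no more than $q$ nodes. This gives (6).

**The energy.** Fix $j$. Let $F=P_{\mathcal M^j}G$ and $F_i=P_{\mathcal M_i^j}\psi_iF$. Since $y\mapsto(\psi_1y,\psi_2y)$ is an isometry, we have $\sum_i\|F_i\|^2\le\|F\|^2$, and
$$
F'=F-\sum_i\psi_i(S^*)F_i=\sum_i\psi_i(S^*)(\psi_iF-F_i)
$$
satisfies $\|F'\|\le\sqrt2\,\eta\|F\|$. The columns of $F'$ lie in $\mathcal M^j+\mathcal M_1^j+\mathcal M_2^j$, so its order is at most $2k+\omega$.

Write $a=\|F\|^2$ and $e=E(G,2k+\omega)\ge a$, and let $a'$ be the left side of (7). By (4),
$$
a=\sum_i\langle\psi_iG,F_i\rangle+\langle G,F'\rangle\le\big(\sqrt{a'}+\eta\sqrt{2e}\big)\sqrt a .
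$$
If $a'<a$, this gives $a-a'\le\eta\sqrt{2e}\cdot2\sqrt a\le3\eta e$. ∎

### C. Proof of Theorem 1

A *piece* $(\psi,\mathcal M^0,\mathcal M^1,x)$ consists of a filter, two model spaces and a weight $x\in[0,1]$. Its *dimension* is $\dim\mathcal M^0+\dim\mathcal M^1$. Its *cost* and *value* are, respectively,
$$
(1-x)\dim\mathcal M^0+x\dim\mathcal M^1,\qquad
(1-x)\|P_{\mathcal M^0}\psi G\|^2+x\|P_{\mathcal M^1}\psi G\|^2 .
$$
We maintain a family of pieces with $\sum|\psi|^2=1$. One piece is *active*, and all others have weight $0$ or $1$. Initially there is one piece, with $\psi=1$.

**One step.** Let the active piece have dimension $k\ge20q$, and choose $\eta$ such that $\omega\le k/20$ in Lemma 4. Replace the piece by its two children $(\psi\psi_i,\mathcal M_i^0,\mathcal M_i^1,x)$.

By (6), the total cost rises by at most $\omega$. By (7) applied to $\psi G$, and by Lemma 2, the total value falls by at most $3\eta E(G,3k)$. If $\mathcal M^0=0$, both bounds can be multiplied by $x$.

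Cost and value are affine in the weights $(x_1,x_2)\in[0,1]^2$ of the children. Maximize the value over these weights without raising the cost. All vertices of the feasible polygon lie on the boundary of the square, so some maximizer gives one child weight $0$ or $1$. The other child becomes active. Its dimension is at most $4k/5$.

**Stopping.** We stop when the active dimension is at most a threshold $K$. From each inactive piece select the space indicated by its weight, and from the active piece select $\mathcal M^0+\mathcal M^1$. Lemma 2 gives
$$
E(G,\ \text{total cost}+K)\ \ge\ \text{total value}. \tag{8}
$$

**Part (b).** Start with weight $x$ and any model spaces with $\dim\mathcal M^0\le l$ and $\dim\mathcal M^1\le n$. Use
$$
\eta=\frac{\varepsilon}{6n},\qquad \bar\omega=c_1q\log(2n)\log(6n/\varepsilon),\qquad K=20\bar\omega .
$$
Every step has $\omega\le\bar\omega\le k/20$. The number of steps is $O(\log n)$ and is at most $2n$. Hence the cost rises by $O(\bar\omega\log n)$, and the value falls by at most $\varepsilon\|G\|^2$. Apply (8) and take the supremum over the initial spaces.

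**Part (a).** Let $s$ be an integer with $s/q\ge\rho_0$, where $\rho_0$ is a large absolute constant. Put
$$
L=\log(s/q),\qquad \sigma=\sup_{n'\ge s}\frac{E(G,n')}{n'}<\infty .
$$
Take any integer $n'\ge s$ and any model space $\mathcal M$ with $\dim\mathcal M\le n'$. Start from the piece $(1,0,\mathcal M,s/n')$, whose cost is at most $s$. Use $K=20c_1qL^2$, and at dimension $k$ use $\eta=q/\max(k,s)$. Then
$$
\omega\le c_1q\log^2(\max(k,s)/q),
$$
which is at most $k/20$ for all $k>K$ if $\rho_0$ is large.

Since $E(G,3k)\le3\max(k,s)\sigma$, a step at weight $x$ lowers the value by at most $9xq\sigma$. It raises the cost by at most $x\omega$. As long as the total cost is at most $2s$, we have $x\le\min(1,2s/k)$. The active dimensions decrease geometrically, so the steps with $k>s$ contribute
$$
\sum x=O(1),\qquad
\sum x\omega=O\Big(q\sum_{i\ge0}(4/5)^i(L+i)^2\Big)=O(qL^2).
$$
There are $O(L)$ steps with $k\le s$, and each has $\omega\le c_1qL^2$. The cost therefore rises by $O(qL^3)$ in all. This is at most $s$ for large $\rho_0$, so by induction the cost never exceeds $2s$.

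By (8), for an absolute constant $c_2$,
$$
E(G,s+c_2qL^3)\ge\frac{s}{n'}\|P_{\mathcal M}G\|^2-c_2qL\sigma .
$$
The left side does not depend on $n'$ or $\mathcal M$. Taking the supremum over both gives
$$
E(G,s+c_2qL^3)\ge(s-c_2qL)\,\sigma .
$$
If $r/q$ exceeds a suitable absolute constant, choose $s=r-\lceil c_2q\log^3(r/q)\rceil$ and use $\sigma\ge E(G,n)/n$. For smaller $r/q$, the claimed lower bound is nonpositive once $\kappa$ is large. ∎

**Remark 1.** For a given system of order $n$, the proof of (b) with $l=0$ and $\varepsilon=1/n$ is a construction. It attains the fraction $(r-O(q\log^3n))/n$ in $O(\log n)$ steps. Each step uses standard matrix decompositions, a spectral factorization and two Hankel-norm approximations. No search over pole locations is needed.

## V. An Example

Consider the delay line $H(z)=z^{n-1}$. Its shift-register realization is balanced, and deleting any state leaves the zero system. The procedure of [1] with virtual order $r$ uses only $H_0,\dots,H_{3r-2}$, and these all vanish when $n\ge3r$.

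The delay line is the system of Theorem 2(a) with all eigenvalues zero. Thus, for $r\le n$,
$$
\frac{r-\kappa\log^3(2+r)}{n}\le\frac{\mathcal J_r}{\mathcal J^\star}\le\frac rn .
$$
For instance, as $n\to\infty$, the best detector with one tenth of the states attains one tenth of the optimal index.

At small orders the correction matters. For $r=1$ the exact ratio is
$$
\max_{|a|<1}(1-a^2)a^{2(n-1)}=\frac1n\Big(1-\frac1n\Big)^{n-1}\sim\frac1{en}.
$$

## VI. Conclusion

For stable plants and the index (3), a linear time-invariant detector of order $r$ retains the fraction $r/n$ of the optimum, up to a worst-case loss of order $\log^3r$ states. The same first-order law holds for multivariable $H_2$ model reduction, uniformly in $n$, exactly when $r/q\to\infty$.

Several questions remain. Our constants are large, so the guarantee is informative only for large $r$. Like the criterion in [1], the index (3) concerns a single sample and is not an error exponent. We have not studied the amount of data needed to learn the reduced model. It would also be interesting to know whether a constant multiple of $r/n$ is attainable for all $q$ and all $2\le r\le n$.

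## Appendix A: Proof of Theorem 2(a) and (b)

Here $H^2$ is the complex scalar Hardy space. For a scalar or matrix series $f=\sum_{j\ge0}f_jz^j$, let $\mathcal D(f)=\sum_jj\|f_j\|_F^2$.

We use two published facts. The first is that the ordered vector of singular values of a matrix is $1$-Lipschitz from the Frobenius norm to the Euclidean norm [24]. The second is the consequence of Carleson's formula [21] that every nonzero $f\in H^2$ satisfies
$$
\mathcal D(f)\ge\int_{\mathbb T}\int_{\mathbb T}\frac{(|f(x)|^2-|f(y)|^2)(\log|f(x)|-\log|f(y)|)}{|x-y|^2}. \tag{9}
$$

### 1) A family of systems

Let $\theta$ be a real Blaschke product of degree $\nu$ with denominator $\chi$, and let
$$
\mathcal K=H^2\ominus\theta H^2=\{p/\chi:\deg p<\nu\}.
$$
Choose a real orthonormal basis $e_j=p_j/\chi$ of $\mathcal K$. By the Fejér–Riesz theorem, there is a real polynomial $p$ of degree $\nu-1$, with all zeros in the open disk, such that $|p|^2=\sum_j|p_j|^2$ on $\mathbb T$. For $N\ge1$ put
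$$
G=\theta^{N-1}p/\chi,\qquad \tilde G=\theta^{N-1}[e_1,\dots,e_\nu],\qquad n=N\nu .
$$
Both systems lie in $H^2\ominus\theta^NH^2$, so they have order at most $n$. Both have squared norm $\nu$.

The filters $\varphi_j(z)=p_j(1/z)/p(1/z)$ satisfy $\sum_j|\varphi_j|^2=1$, and the $j$th column of $\tilde G$ is $\varphi_j(S^*)G$. Applying these operators to $G-P_{\mathcal N}G$ shows that $\tilde G$ is at least as close as $G$ to every model space $\mathcal N$. Hence
$$
E(G,r)\le E(\tilde G,r). \tag{10}
$$

### 2) An exact expression for the loss

We use the decomposition $L^2(\mathbb T)=\bigoplus_{j\in\mathbb Z}\theta^j\mathcal K$, as in the theory of generalized orthonormal bases [20]. The terms with $j\ge0$ form $H^2$. Multiplication by a rational function $g$ without poles on $\mathbb T$ has the $\nu\times\nu$ matrix symbol
$$
\mathbf g(\zeta)=\sum_j\mathbf g_j\zeta^j,\qquad \mathbf g_j=P_{\mathcal K}\,\theta^{-j}g\,|_{\mathcal K}.
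$$
These symbols have three properties.

- The map $g\mapsto\mathbf g$ is linear and multiplicative. It sends $\bar g$ to $\mathbf g^*$ and $\theta$ to $\zeta I$.
- If $g\in H^2$, then $\mathbf g_j=0$ for $j<0$, and $\mathcal D(\mathbf g)=\mathcal D(g)$. Indeed, both quantities equal $\|P_{H^2}\,g\,(I-P_{H^2})\|_F^2$.
- The singular values of $\mathbf g(\zeta)$, $\zeta\in\mathbb T$, are the $\nu$ numbers $|g(x)|$ with $\theta(x)=\zeta$. Indeed, $\mathbf g(\zeta)$ is normal, $(\mathbf g(\zeta)y)(x)=g(x)y(x)$ for $y\in\mathcal K$, and these $\nu$ evaluations are linearly independent on $\mathcal K$.

Summing over $\theta^{-1}(\zeta)$ and averaging over $\zeta$ is integration against the measure $\mu$ with density $|\theta'|$. This measure is the sum of the harmonic measures of the zeros of $\theta$.

By Beurling's theorem, every scalar model space of dimension at most $r$ is contained in $\mathcal N=H^2\ominus bH^2$ for a Blaschke product $b$ of degree $r$. Its symbol $\mathbf b$ is unitary, so $\sum_j\|\mathbf b_j\|_F^2=\nu$. Also $\mathcal D(\mathbf b)=\mathcal D(b)=r$.

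Write $\mathbf b=\mathbf U+\zeta^N\mathbf W$, where $\mathbf U$ contains the powers below $N$. Projection onto $bH^2$ gives
$$
\|P_{\mathcal N}\tilde G\|^2=\nu-\sum_{j<N}\|\mathbf b_j\|_F^2=\|\mathbf W\|^2 .
$$
Since $r=\mathcal D(\mathbf U)+\mathcal D(\mathbf W)+N\|\mathbf W\|^2$, we obtain
$$
\frac{\|P_{\mathcal N}\tilde G\|^2}{\|\tilde G\|^2}=\frac{r-\Delta}{n},\qquad
\Delta=\mathcal D(\mathbf U)+\mathcal D(\mathbf W)\ge0. \tag{11}
$$

By (10) and (11), $E(G,r)\le\frac rn\|G\|^2$ for all $r$. The case $r=n-1$ shows that $G$ has order exactly $n$. Taking $N=1$, with the prescribed eigenvalues as the zeros of $\theta$, proves part (a).

### 3) A tree of zeros

For part (b), let $r$ be large and put
$$
h=\Big\lfloor\frac{\log_2r}{500}\Big\rfloor,\qquad \lambda=16^h,\qquad \nu=2^h-1,\qquad N=\lceil3r/2^h\rceil .
$$
Then $N\ge\lambda^{100}$, $n\in[2r,4r]$, and $r/N=2^h/3+o(1)$.

To each vertex $u$ of the complete binary tree with $h$ levels, attach a point $c_u+\mathrm is_u$ of the upper half-plane. The root has $(c,s)=(0,1)$, and the children of $u$ have $(c_u\pm s_u,\ s_u/\lambda)$. Let
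$$
J_u=[c_u-\lambda s_u,\ c_u+\lambda s_u].
$$
The interval of a child lies in that of its parent and is $\lambda$ times shorter. Intervals on the same level have disjoint interiors.

The zeros of $\theta$ are the images of these points under $t\mapsto(\mathrm i-t)/(\mathrm i+t)$. They are closed under conjugation, so $\theta$ can be taken real. We use the same map to identify $\mathbb T$ with the extended real line. It preserves harmonic measure and the measure $|dx||dy|/|x-y|^2$.

Let $k_a\in\mathcal K$ be the normalized Szegő kernel at a zero $a$. In half-plane coordinates,
$$
|\langle k_a,k_{a'}\rangle|=\frac{2\sqrt{\operatorname{Im}a\,\operatorname{Im}a'}}{|a-\overline{a'}|}.
$$
This is at least $\lambda^{-1/2}$ for adjacent vertices, and at most $2\lambda^{-1/2}$ for any two distinct vertices. Hence the $k_a$ form a basis of $\mathcal K$ whose Gram matrix is at least $I/2$.

It suffices to show that $\Delta\gtrsim h^3$ for every $b$. We may assume $\Delta\le h^3$.

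### 4) The singular values of W are close to 0 or 1

Fix $\zeta\in\mathbb T$ and let $B(t)=\mathbf b(\zeta e^{\mathrm it/N})$ for $0\le t\le2\pi$. Let $\varrho(\zeta)$ be the root mean square, over $t$, of
$$
\|B(t)-\mathbf U(\zeta)-e^{\mathrm it}\zeta^N\mathbf W(\zeta)\|_F .
$$
Parseval's identity in $\zeta$ and the inequality $|e^{\mathrm is}-1|^2\le2|s|$ give $\int_{\mathbb T}\varrho^2\le4\pi\Delta/N$.

Let $B_0,B_1$ be the Fourier coefficients of $B(t)$ of indices $0$ and $1$. They are contractions, and $\|B_1-\zeta^N\mathbf W(\zeta)\|_F\le\varrho$. The function $\Phi(t)=B_0+e^{\mathrm it}B_1$ is within $\varrho$ of the unitary function $B$ in root mean square. Therefore $\Phi^*\Phi-I$ and $\Phi\Phi^*-I$ have root mean square at most $3\varrho$. Their Fourier coefficients give
$$
\|B_0^*B_1\|_F\le3\varrho,\qquad \|I-B_0B_0^*-B_1B_1^*\|_F\le3\varrho ,
$$
and hence $\|B_1-B_1B_1^*B_1\|_F\le6\varrho$.

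On $[0,1]$ we have $s(1-s^2)\ge\frac12\min(s,1-s)$. It follows that the vector of singular values of $\mathbf W(\zeta)$ is within $13\varrho(\zeta)$ of $\{0,1\}^\nu$.

### 5) W is close to the symbol of a scalar function

Write $\theta^{-N}b=w+\bar v$ on $\mathbb T$, with $w,v\in H^2$ rational. Comparing symbols gives
$$
\mathbf W=\mathbf w+\mathbf v_0^*,\qquad
\|\mathbf v_1\|_F^2=\|\mathbf b_{N-1}\|_F^2\le\frac{\Delta}{N-1}.
$$
We show that $\mathbf v_0$ is close to a multiple of the identity.

Let $g$ be the Blaschke factor of a zero $a$ of $\theta$. Since $g\mathcal K\subset\mathcal K\oplus\theta\mathcal K$, its symbol is $\mathbf g_0+\zeta\mathbf g_1$. The constant term of $[\mathbf v,\mathbf g^*]=0$ shows that $\|[\mathbf v_0,\mathbf g_0^*]\|_F\le2\|\mathbf v_1\|_F$.

The operator $\mathbf g_0^*$ annihilates $k_a$ and is isometric on $\mathcal K\ominus\mathbb Ck_a$. Also $\langle\mathbf v_0k_a,k_{a'}\rangle=v(a')\langle k_a,k_{a'}\rangle$ for all zeros $a,a'$. Consequently
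$$
\|\mathbf v_0k_a-v(a)k_a\|=\|\mathbf g_0^*\mathbf v_0k_a\|\le2\|\mathbf v_1\|_F .
$$
Pairing with $k_{a'}$ for an adjacent vertex gives $|v(a)-v(a')|\le2\sqrt\lambda\,\|\mathbf v_1\|_F$.

Let $\alpha$ be the value of $v$ at the root. Summing along the tree and using the bound on the Gram matrix, we get
$$
\|\mathbf v_0-\alpha I\|_F\le\sqrt{2\nu}\,(2+2h\sqrt\lambda)\,\|\mathbf v_1\|_F=O\big(\lambda\sqrt{\Delta/N}\big).
$$

Put $f=w+\bar\alpha$. Then $\mathcal D(f)=\mathcal D(\mathbf W)\le\Delta$, and $\|\mathbf f(\zeta)-\mathbf W(\zeta)\|_F=O(\lambda\sqrt{\Delta/N})$ for all $\zeta$. Define
$$
F_1=\{|f|\ge\tfrac12\},\qquad F_0=\{|f|\le\lambda^{-1}\},\qquad F_*=\mathbb T\setminus(F_0\cup F_1).
$$
Step 4 and the description of the singular values of $\mathbf f$ give
$$
\int(|f|-1_{F_1})^2\,d\mu=O(\lambda^2\Delta/N)\le\lambda^{-90}.
$$
Since $\int|f|^2d\mu=\|\mathbf f\|^2$ and $\|\mathbf W\|^2=(r-\Delta)/N$, we conclude that
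$$
\mu(F_*)\le\lambda^{-88},\qquad \mu(F_1)=2^h/3+o(1). \tag{12}
$$

### 6) Many intervals are mixed

Call a vertex $u$ *empty* if $|J_u\cap F_1|\le\lambda^{-2}|J_u|$, *full* if $|J_u\setminus F_1|\le\lambda^{-2}|J_u|$, and *mixed* otherwise. Let $M$ be the number of mixed vertices and $X$ the set of full ones. We show that $M\gtrsim h$ by a standard digit-counting argument for binary trees.

Seen from an empty or a full vertex, the harmonic measure of $F_1$ is within $2/\lambda$ of $0$ or $1$, respectively. By (12),
$$
\big||X|-\lfloor2^h/3\rfloor\big|\le M+1 .
$$

An empty vertex cannot be adjacent to a full one, because their intervals are nested with length ratio $\lambda$. Thus at most $3M$ edges leave $X$. The indicator of $X$ is therefore a signed sum of at most $3M+1$ indicators of complete subtrees, each of size $2^i-1$ for some $i$. Hence $\lfloor2^h/3\rfloor$ is a signed sum of at most $7M+3$ powers of two.

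Adding or subtracting a power of two flips one consecutive block of digits in the two's complement expansion. It therefore changes the number of alternations between neighboring digits by at most two. The number $\lfloor2^h/3\rfloor$ has at least $h-2$ alternations. So $2(7M+3)\ge h-2$, and $M\gtrsim h$.

### 7) Each mixed interval contributes a logarithm

For a mixed vertex let
$$
\mathcal R_u=\{(x,y)\in(F_1\cap J_u)\times(F_0\cap J_u):\ |x-y|\ge\lambda^{-10}|J_u|\}.
$$
Rescale $J_u$ to $[0,1]$. The harmonic measure of $u$ then has density at least $1/(2\lambda)$ on $[0,1]$. By (12), $F_*$ has length at most $\lambda^{-80}$ there.

Let $\tau\in[\lambda^{-3},\lambda^{-2}]$ be a power of two. We claim that the pairs in $[0,1]^2$ with $x\in F_1$, $y\notin F_1$ and $|x-y|\le\tau$ have area at least $\tau^2/4$.

This is immediate if $F_1$ has density $1/2$ in some window of length $\tau$. Otherwise, by continuity, its density is below $1/2$ in all such windows or above $1/2$ in all of them. Partition $[0,1]$ into windows. The minority set has total length at least $\lambda^{-2}$, so the area is at least $\tau\lambda^{-2}/2\ge\tau^2/2$. This proves the claim.

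Removing the pairs with $y\in F_*$ or $|x-y|<\lambda^{-10}$ leaves area at least $\tau^2/8$. There are $4h+1$ values of $\tau$, and
$$
|x-y|^{-2}\ge\frac34\sum_\tau\tau^{-2}\,1_{\{|x-y|\le\tau\}}.
$$
Therefore $\iint_{\mathcal R_u}|x-y|^{-2}\,dx\,dy\gtrsim h$.

Almost every pair belongs to at most $11$ of the sets $\mathcal R_u$, since it can belong to one set per level and to at most $11$ levels. The integrand in (9) is nonnegative, and its numerator is $\gtrsim\log\lambda\gtrsim h$ on $F_1\times F_0$. Hence
$$
\Delta\ge\mathcal D(f)\gtrsim h\iint_{F_1\times F_0}\frac{dx\,dy}{|x-y|^2}\gtrsim h\cdot Mh\gtrsim h^3 .
$$
Together with (10) and (11), this proves part (b). ∎

## Appendix B: Proof of Theorem 2(c)

Let $T^\circ$ denote the traceless part of a square matrix $T$. Call $A$ *$\epsilon$-expanding* if $\|[T,A]\|_F\ge\epsilon\|T^\circ\|_F$ for all real symmetric $T$. For such $T$ we have $\|[T,A^T]\|_F=\|[T,A]\|_F$.

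### 1) An expanding contraction with few outputs

Kassabov [22] proved that the symmetric groups have generating sets of bounded size $d$ whose Kazhdan constants are bounded below by some $\epsilon_0>0$. As in [23], apply this to the conjugation action of the standard representation, which is absolutely irreducible. For every $s$ we obtain orthogonal $s\times s$ matrices $U_1,\dots,U_d$ with
$$
\max_j\|[Y,U_j]\|_F\ge\epsilon_0\|Y^\circ\|_F\qquad\text{for all }Y .
$$

Form a block matrix with indices $0,\dots,d+1$. Its diagonal blocks are $jI$. Its off-diagonal part is antisymmetric, with $I$ in the positions $(0,j)$ for $j\ge1$, with $U_j$ in the positions $(j,j+1)$ for $1\le j\le d$, and with zeros elsewhere above the diagonal. Let $A_0$ be this matrix scaled to norm $1/2$.

Suppose that $T$ is symmetric and $\|[T,A_0]\|_F=t$. The commutator with the symmetric part of $A_0$ shows that the off-diagonal blocks of $T$ are $O(t)$. The commutator with the antisymmetric part then shows that the diagonal blocks agree, and commute with every $U_j$, up to $O(t)$. Hence $\|T^\circ\|_F=O(t)$, and $A_0$ is expanding with an absolute constant.

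Take $s=\lfloor q/(d+2)\rfloor$. If $s=0$, use the $1\times1$ matrix $A_0=0$ instead. In both cases the size $q_0$ of $A_0$ lies in $[q/(d+2),q]$. Let $N=\lceil2r/q_0\rceil+1=O(\rho)$ and $n=Nq_0\ge2r$, and define
$$
A(x_1,\dots,x_N)=(A_0x_N,x_1,\dots,x_{N-1}).
$$
Then $A^N=I_N\otimes A_0$, so $A$ is stable. The matrix $I-A^TA$ is supported on the last block, where its eigenvalues lie in $[3/4,1]$.

Let $\Pi$ be the projection onto the last block, and let $T$ be symmetric with $\|[T,A]\|_F=t$. Working in an eigenbasis of $A^TA$ gives
$$
\|[T,\Pi]\|_F\le\tfrac43\|[T,A^TA]\|_F\le3t .
$$
Every block matrix unit is a product of at most $2N$ factors taken from $\Pi$, the block shift $A(I-\Pi)$, and its transpose. Hence $T=I_N\otimes T_0+O_\rho(t)$ in Frobenius norm, with $T_0$ symmetric. The commutator with $A^N$ gives $\|[T_0,A_0]\|_F=O_\rho(t)$. Thus $A$ is $\epsilon$-expanding for some $\epsilon\in(0,1]$ depending only on $\rho$.

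### 2) The system

Choose $C$ with $q$ rows and $C^TC=I-A^TA$. Let $\mathcal O$ be the associated isometry, with range $\mathcal M$. Define
$$
G_\tau=CA^\tau B,\qquad BB^T=I+\tfrac14(A^TA-AA^T)>0 .
$$
This system has order $n$, and $\|G\|^2=n$.

Let $\mathcal N$ be a model space of dimension at most $r$. Put $T=\mathcal O^TP_{\mathcal N}\mathcal O$ and $e=r-\operatorname{tr}T\ge0$. Since $0\le T\le I$ and $\operatorname{rank}T\le r$, we have $\operatorname{tr}T^2\ge r-2e$. Therefore
$$
\|T^\circ\|_F^2\ge r-2e-r^2/n\ge r/2-2e .
$$

The invariance of $\mathcal N$ means that $(I-P_{\mathcal N})S^*P_{\mathcal N}=0$. Hence
$$
\operatorname{tr}\big((I-T)ATA^T\big)=\|(I-P_{\mathcal N})S^*P_{\mathcal M}P_{\mathcal N}\|_F^2\le\|(I-P_{\mathcal M})P_{\mathcal N}\|_F^2\le e .
$$
Using $T^2\le T$, we obtain
$$
\|[T,A]\|_F^2\le\operatorname{tr}\big(T(AA^T+A^TA)\big)-2\operatorname{tr}(TATA^T)\le\operatorname{tr}\big(T(AA^T-A^TA)\big)+2e .
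$$
Finally, $\|P_{\mathcal N}G\|^2=\operatorname{tr}(TBB^T)$, so
$$
r-\|P_{\mathcal N}G\|^2=e+\tfrac14\operatorname{tr}\big(T(AA^T-A^TA)\big)\ge\frac e2+\frac{\epsilon^2}4\Big(\frac r2-2e\Big)\ge\frac{\epsilon^2r}8 .
$$
This proves part (c) with $c_\rho=\epsilon^2/8$. ∎
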